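# Reconstruction of Signals of a Known Class from One Fixed Sequence of Linear Measurements: A Sharp Factor of Four

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks what is lost by using one fixed sequence of linear measurements, which may be stopped at any point, in place of measurements designed for the number available. Signals belong to a known compact, convex, symmetric class. Measurements are exact, reconstruction may be nonlinear, and the error is the worst $\mathcal L_2$ error over the class.

A standard doubling scheme makes the first $4n$ terms of one sequence as good as the best $n$ measurements, up to a factor arbitrarily close to one. We prove that the number 4 cannot be lowered. There is a class on which, for every $\beta<4$ and every sequence, the first $\beta n$ terms are worse than the best $n$ measurements by a positive power of $n$, for infinitely many $n$. The class can be taken bandlimited, with Nyquist samples as the superior measurements. When no extra measurements are allowed, the loss for the worst class is at most of order $\sqrt n$, and infinitely often at least of order $\sqrt{n/\log n}$.

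## I. INTRODUCTION

An instrument often has to be designed before it is known how many of its measurements will be kept. It then takes them in a fixed order, and the signal is reconstructed from an initial segment. Meier [1] works in this way. He fixes a sequence of sampling functions, orders his time samples so that stopping early does little damage, and compares the error after $n$ samples with the widths of the signal class.

Such a scheme might be improved by choosing a better sequence and a better reconstruction. This paper finds the limit of that improvement for convex symmetric classes.

**The Measurement Process:** Let $H$ be an infinite-dimensional closed subspace of real $\mathcal L_2$. A *list* is any sequence $\varphi_1,\varphi_2,\dots$ in $H$, and the samples of $f$ are the numbers $(f,\varphi_j)$. The span of the first $n$ terms is the sampling subspace $\Phi_n$. The list may depend on the class in any way. The only restriction is that $\Phi_1\subset\Phi_2\subset\cdots$. We write $P_V$ for orthogonal projection onto $V$.

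**The Reconstruction Process:** Both methods of [1] are linear. For a given sampling subspace, the best affine method has since been characterized by Cohen, Dahmen, DeVore, Fadili, Mula and Nichols [2]. Nonlinear methods can be far better, as the theorems of Kashin [3] and of Garnaev and Gluskin [4] show for the $\ell_1$ ball. We therefore admit every mapping from the samples into $H$.

**Signal Classes:** A *class* will mean a nonempty compact convex set $C\subset H$ with $C=-C$. For familiar classes a single list costs little. The principal axes of an ellipsoid are optimal for every $n$ at once [5], and independent Gaussian measurements have the optimal order for the $\ell_1$ ball. For general classes, greedy selection gives nested subspaces that preserve polynomial decay rates of the Kolmogorov widths [6,7]. These results do not say whether one list can always compete with the best measurements for each $n$.

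**Error Measures and Widths of Classes:** The *radius* of $C$ relative to a sampling subspace, and the *Gelfand width* of $C$, are

$$r(C,\Phi)=\sup\{\|f\|:f\in C,\ f\perp\Phi\},\qquad c_n(C)=\inf_{\dim\Phi\le n}r(C,\Phi).\tag{1}$$

If $f\perp\Phi$, then $f$ and $-f$ have the same samples. Hence every reconstruction has worst-case error at least $r(C,\Phi)$. Choosing any member of $C$ with the observed samples gives error at most $2r(C,\Phi)$. Thus $c_n(C)$ is, within a factor of two, the least error obtainable from $n$ measurements; see [8].

As in [1], the deviation and the Kolmogorov width are

$$\delta(C,\Phi)=\sup_{f\in C}\|f-P_\Phi f\|,\qquad d_n(C)=\inf_{\dim\Phi\le n}\delta(C,\Phi).\tag{2}$$

The width $d_n(C)$ is the least error obtainable from $n$ measurements by linear reconstruction.

## II. SAMPLING SCHEMES AND ERROR BOUNDS

The obvious way to build a list is to take the best single measurement, then the best two, then the best four, and so on. This appears wasteful, since each group ignores everything already measured. The first theorem shows that in general the waste cannot be avoided. Its proof is in Appendix I.

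**Theorem 1: The Number of Measurements.**

*(a) For every class $C$ and every $\eta>0$ there is a list with*

$$r(C,\Phi_{4n})\le(1+\eta)\,c_n(C)\qquad\text{for all }n\ge1.\tag{3}$$

*(b) There is a class $C$, with all $c_n(C)>0$, having the following property. For each $1\le\beta<4$ there is $a=a(\beta)>0$ such that every list satisfies*

$$r(C,\Phi_{\lfloor\beta n\rfloor})\ge n^{a}\,c_n(C)\qquad\text{for infinitely many }n.\tag{4}$$

The second theorem determines the worst loss for $\beta=1$, up to a factor $\sqrt{\log n}$. Its proof is in Appendix II.

**Theorem 2: The Error Without Extra Measurements.**

*(a) For every class $C$ there is a list with*

$$r(C,\Phi_n)\le\delta(C,\Phi_n)\le2d_n(C)\le2(1+\sqrt n)\,c_n(C)\qquad\text{for all }n\ge1.\tag{5}$$

*(b) There are a constant $c>0$ and a class $C$, with all $c_n(C)>0$, such that every list satisfies*

$$r(C,\Phi_n)\ge c\sqrt{\frac n{\log n}}\;c_n(C)\qquad\text{for infinitely many }n.\tag{6}$$

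By (5), a single list costs at most a factor of two when only linear reconstructions are compared. Nonlinear reconstruction can gain at most a further factor of order $\sqrt n$. By (6), the use of a single list can forfeit almost all of that gain.

Both lower bounds also hold when each sampling function is chosen deterministically from the preceding sample values. Running such a procedure on the zero signal produces a list. Every signal orthogonal to $\Phi_n$ then produces the same first $n$ steps.

The contributions of this paper are the parts (b), for which we know of no earlier counterpart. The doubling in (3) is standard, and the last inequality in (5) is classical [9]. The middle inequality in (5) adapts a nesting technique used for incremental medians [10].

The closest precedent for Theorem 1(b) is also in [10]. There Chrobak, Kenyon, Noga and Young derive the sharp size factor 4 for incremental medians from a game called online bidding. We use the same game. In their problem, however, each facility is either chosen or not. A sampling subspace can lie at any angle, can superpose several groups of measurements, and can measure the wanted coordinates directly. The task is to build a convex class on which none of this helps.

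A two-level example shows the idea. A signal has a strong part, a weak part, and two faint blocks of coordinates, which we call *keys*. The first key has dimension $m$ and reveals the strong part. The second has dimension $2m$ and reveals both parts. The class is arranged so that:

1. Direct measurement of either part is useless. The part may occupy any one of $m^2$ coordinates, and a small permitted disturbance can cancel its samples.
2. A key is useless unless nearly all of it is measured, whatever linear combinations are used.

Suppose $\beta<3/2$. To compete with the best $m$ measurements, a list must read the first key within $\beta m$ steps, since the second is too long. To compete with the best $2m$, it must read the second key as well. This takes about $3m$ steps, and only $2\beta m$ are allowed. With more keys, $3/2$ increases to 4.

## III. APPLICATION

Let $H$ be the space of signals bandlimited to $[-B,B]$. The normalized sinc functions form an orthonormal basis, and the coordinates of a signal are its Nyquist samples up to a constant.

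The time-concentrated class treated in [1] is an ellipsoid. For that class the prolate spheroidal functions form an optimal list, and nothing is lost. Other bandlimited classes behave very differently.

**Corollary.** *There is a class $C$ of bandlimited signals such that, for each $1\le\beta<4$ and every list, the following holds for infinitely many $n$. Some $n$ Nyquist samples, forming at most two consecutive runs, have a sampling subspace $V$ with*

$$r(C,\Phi_{\lfloor\beta n\rfloor})\ge n^{a(\beta)}\,r(C,V)>0.$$

*Proof.* In the construction of Appendix I, assign the coordinates, block by block, to consecutive sampling instants. The subspace $G_k\oplus X_j$ in (15) then corresponds to at most two runs. ∎

In particular, no ordering of the time samples is good for every stopping point on this class. Replacing the sampler by an arbitrary bank of linear filters, and taking $3.99$ times as many measurements, still leaves an unbounded loss.

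## IV. CONCLUSIONS

Four is the least factor of extra measurements with which one list can always come within a constant of the best error on a compact convex symmetric class. At four the constant can be arbitrarily close to one. Below four the loss can grow as a power of $n$.

The examples are constructed for the purpose, and their widths have steep drops. Some such feature is necessary: if $c_n(C)/c_{2n}(C)$ is bounded, (3) already gives bounded loss without extra measurements. We have not determined the best exponent $a(\beta)$ for $1<\beta<4$, nor closed the logarithmic gap between (5) and (6).

## Appendix I – Proof of Theorem 1

The first lemma is the known lower bound for online bidding [10]. We include a proof of the form needed.

**Lemma 1.** *For $1\le\beta<4$ there is an integer $J$ with the following property. If $S_1\subset\dots\subset S_J\subset\{1,\dots,J\}$ and $\sum_{i\in S_j}i\le\beta j$ for every $j$, then some $S_j$ has no element $i\ge j$.*

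*Proof.* Suppose every $S_j$ has such an element. Put $b_0=0$, and $b_{t+1}=\max S_{b_t+1}$ as long as $b_t<J$. This sequence increases strictly to a last term $b_T=J$. Let $s_t=b_1+\dots+b_t$. Since $b_1,\dots,b_{t+1}$ all lie in $S_{b_t+1}$,

$$s_{t+1}\le\beta(b_t+1),\qquad 0\le t<T.$$

In particular $J+1\le5^T$.

Fix $\beta'\in(\beta,4)$ and an integer $t_0\ge2$ with $\beta(1+1/t_0)\le\beta'$. As $b_t\ge t$, we have $s_{t+1}\le\beta'(s_t-s_{t-1})$ for $t_0\le t<T$. The ratios $x_t=s_t/s_{t-1}>1$ therefore satisfy

$$x_{t+1}\le\beta'(1-1/x_t)\le(\beta'/4)\,x_t .$$

If $T>t_0$, it follows that $1<x_T\le4(\beta'/4)^{T-t_0-1}$. Thus $T$, and hence $J$, is bounded in terms of $\beta$. Any larger $J$ has the stated property. ∎

For integers $J$ and $m$, let

$$X=X_1\oplus\dots\oplus X_J,\qquad\dim X_i=im,\qquad\theta=m^{-1/4},$$

the sum being orthogonal. The $X_i$ are the keys. Let $\Omega$ be a set of $Jm^2$ indices. For an orthogonal projection $Q$ on $X$, put

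$$q_i(Q)=\frac{\operatorname{tr}(P_{X_i}QP_{X_i})}{im}\in[0,1].$$

When $Q$ projects onto the unmeasured directions, $q_i(Q)$ is the unmeasured fraction of the $i$th key.

The next lemma supplies the second property in the example of Section II. The method, random vectors together with a net of operators, goes back to Gluskin [11].

**Lemma 2.** *Fix $J$. For all large $m$ there are vectors $u_{i\ell}\in X_i$, $1\le i\le J$, $\ell\in\Omega$, with the following property. For every orthogonal projection $Q$ on $X$, all but at most $m^2/4$ indices $\ell$ satisfy*

$$\left|(Qu_{i\ell},u_{i'\ell'})-q_i(Q)\,\mathbf 1_{\{i=i',\,\ell=\ell'\}}\right|\le\theta\qquad\text{for all }i,i',\ell'.\tag{7}$$

*Proof.* Take the $u_{i\ell}$ independent, centered Gaussian, with covariance $I/(im)$ on $X_i$. Constants in this proof may depend on $J$. With probability tending to one, all $J^2m^2$ vectors have norm at most 2.

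Fix $Q$ and an ordering of $\Omega$. Call $\ell$ *bad* if the left side of (7) exceeds $\theta/2$ for some $i,i'$ and some $\ell'\le\ell$ with $\|u_{i'\ell'}\|\le2$. This event depends only on vectors whose second index is at most $\ell$. We bound its probability conditionally on those whose second index is less than $\ell$.

If $(i',\ell')\ne(i,\ell)$, condition also on $u_{i'\ell'}$, of norm at most 2. Then $(Qu_{i\ell},u_{i'\ell'})$ is centered Gaussian with variance at most $4/m$. Its modulus exceeds $\theta/2$ with probability at most $2e^{-m\theta^2/32}$.

In the remaining case, diagonalization gives

$$(Qu_{i\ell},u_{i\ell})=\frac1{im}\sum_{s=1}^{im}\mu_sg_s^2,\qquad0\le\mu_s\le1,$$

with independent standard normal $g_s$. The mean is $q_i(Q)$. By Bernstein's inequality [12, Section 2.8], a deviation exceeding $\theta/2$ has probability at most $2e^{-cm\theta^2}$.

There are at most $J^3m^2$ triples $(i,i',\ell')$, and $m\theta^2=\sqrt m$. So for large $m$ the conditional probability that $\ell$ is bad is at most $e^{-c'\sqrt m}$. By successive conditioning, any $h$ specified indices are all bad with probability at most $e^{-c'h\sqrt m}$. Hence

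$$\Pr\{\text{at least }m^2/8\text{ indices are bad}\}\le2^{Jm^2}e^{-c'm^{5/2}/8}.\tag{8}$$

The same bound holds for the reversed ordering.

Now take a maximal family of orthogonal projections that is $\theta/10$-separated in operator norm. Comparison of volumes shows that it has at most

$$(1+20/\theta)^{(\dim X)^2}=e^{O(m^2\log m)}$$

members. By (8), we can fix vectors of norm at most 2 such that every member has fewer than $m^2/8$ bad indices in each of the two orderings. An index that is bad in neither ordering satisfies (7) with $\theta/2$ in place of $\theta$.

An arbitrary $Q$ lies within $\theta/10$ of a member. Passing from that member to $Q$ changes the inner product in (7) by at most $4\theta/10$, and changes $q_i$ by at most $\theta/10$. This proves (7). ∎

We now build a finite-dimensional class. The trace argument that defeats direct measurement is the one used by Cohen, Dahmen and DeVore [13] to rule out $\ell_2$ instance optimality from few measurements.

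**Lemma 3.** *For $1\le\beta<4$ there are an integer $J$ and constants $b,\kappa>0$ such that, for all large $m$, there is a class $C_0$ with nonempty interior in $X\oplus\mathbb R^\Omega$ having the following property. For any subspaces $F_1\subset\dots\subset F_J$ with $\dim F_j\le\beta jm$, some $j$ satisfies*

$$r(C_0,F_j)\ge\kappa\,m^{b}\,r(C_0,X_j).\tag{9}$$

*Proof.* Choose $\gamma\in(0,1)$ with $\beta/(1-\gamma)<4$, and let $J$ be given by Lemma 1 for $\beta/(1-\gamma)$. Put

$$\sigma=\sqrt\theta=m^{-1/8},\qquad b=\frac1{8(J+1)},\qquad K=m^b,$$

so that $\sigma=K^{-J-1}$. Divide $\Omega$ into sets $\Omega_1,\dots,\Omega_J$ of size $m^2$. Let $\Lambda$ be the diagonal operator on $\mathbb R^\Omega$ that multiplies the coordinates in $\Omega_j$ by $K^{-j}$.

With the vectors of Lemma 2, define $C_0$ as the set of all signals

$$f=(\sigma y,\ \Lambda z+v),\qquad y\in X,\quad z,v\in\mathbb R^\Omega,$$

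such that $\|y\|\le1$, $\|z\|_1\le1$, $\|v\|\le\sigma$, and

$$|(y,u_{i\ell})-z_\ell|\le\theta\qquad\text{for all }i\text{ and all }\ell\in\Omega_1\cup\dots\cup\Omega_i.\tag{10}$$

This is a linear image of a compact convex symmetric set, so it is a class. Taking $z=0$ and $y$ small shows that it has interior.

*Measuring one key.* Suppose $f\in C_0$ is orthogonal to $X_j$. By (10), $|z_\ell|\le\theta$ on $\Omega_1\cup\dots\cup\Omega_j$. Since $\|z\|_1\le1$, this part of $z$ has norm at most $\sqrt\theta=\sigma$. The remaining part contributes at most $K^{-j-1}$ to $\|\Lambda z\|$. Therefore

$$r(C_0,X_j)\le3\sigma+K^{-j-1}\le4K^{-j-1}.\tag{11}$$

*Finding a level with no key read.* Let $V_j=P_XF_j$, and let $Q_j$ be the projection onto the orthogonal complement of $V_j$ in $X$. Put $S_j=\{i:q_i(Q_j)<\gamma\}$. The $V_j$ increase with $j$, and so do the $S_j$. Moreover,

$$(1-\gamma)\,m\sum_{i\in S_j}i\ \le\ \sum_{i=1}^Jim\,\bigl(1-q_i(Q_j)\bigr)=\dim V_j\le\beta jm .$$

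By Lemma 1 there is a $j$ such that $q_i(Q_j)\ge\gamma$ for all $i\ge j$. Fix this $j$, and write $Q=Q_j$ and $q_i=q_i(Q_j)$.

*Constructing a signal with zero samples.* Let $R$ be the projection of $F_j$ into $\mathbb R^\Omega$, and let $e_\ell$ denote the coordinate vectors. Then

$$\sum_{\ell\in\Omega}\|P_Re_\ell\|^2=\dim R\le4Jm .$$

So at most $4Jm^{5/4}$ indices have $\|P_Re_\ell\|>\sigma$. Since $|\Omega_j|=m^2$, for large $m$ some $\ell\in\Omega_j$ satisfies both (7) and $\|P_Re_\ell\|\le\sigma$. Set

$$t=\frac\gamma{2J},\qquad z=te_\ell,\qquad y=t\sum_{i\ge j}\frac{Qu_{i\ell}}{q_i},\qquad v=-P_R\Lambda z .$$

Clearly $\|z\|_1\le1$ and $\|v\|\le\sigma$. By (7), $\|Qu_{i\ell}\|^2\le2$, whence $\|y\|\le\sqrt2\,tJ/\gamma\le1$. Also by (7), for all $i',\ell'$,

$$\left|(y,u_{i'\ell'})-t\,\mathbf 1_{\{i'\ge j,\ \ell'=\ell\}}\right|\le tJ\theta/\gamma\le\theta .$$

The index $\ell$ occurs in (10) only for keys $i'\ge j$. Hence (10) holds, and

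$$f=\bigl(\sigma y,\ (I-P_R)\Lambda z\bigr)\in C_0 .$$

The first component of $f$ is orthogonal to $V_j$, and the second to $R$. Thus $f\perp F_j$, and for large $m$

$$r(C_0,F_j)\ge tK^{-j}(1-\sigma)\ge tK^{-j}/2.\tag{12}$$

Together, (11) and (12) give (9) with $\kappa=t/8$. ∎

The last lemma assembles finite-dimensional classes into a single class.

**Lemma 4.** *Let $H_1,H_2,\dots$ be mutually orthogonal nonzero finite-dimensional subspaces of $H$. Let $C_k$ be a class with nonempty interior in $H_k$, and put $G_k=H_1\oplus\dots\oplus H_{k-1}$. There are numbers $\alpha_k>0$ such that $C=\{\sum_k\alpha_kf_k:f_k\in C_k\}$ is a class with all $c_n(C)>0$, and*

$$r(C,G_k\oplus V)\le2\alpha_k\,r(C_k,V)\qquad\text{for every proper subspace }V\subset H_k,\tag{13}$$

$$\alpha_k(g+f)\in C\qquad\text{whenever }g\in G_k,\ \|g\|\le1,\ f\in C_k.\tag{14}$$

*Proof.* Let $C_k$ contain the ball of radius $\rho_k>0$ in $H_k$ and lie in the ball of radius $L_k\ge1$. Take $\alpha_1=1$, and choose successively

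$$0<\alpha_k\le2^{-k}L_k^{-1}\min_{i<k}\alpha_i\rho_i .$$

Then $\sum_{i>k}\alpha_iL_i\le\alpha_k\rho_k$. The series defining $C$ converges uniformly, so $C$ is compact, convex and symmetric. It contains balls of arbitrarily large dimension, so its widths are positive.

A member of $C$ orthogonal to $G_k\oplus V$ has norm at most $\alpha_kr(C_k,V)+\alpha_k\rho_k$. Since $r(C_k,V)\ge\rho_k$, this gives (13). For $i<k$, the component of $\alpha_kg$ in $H_i$ has norm at most $\alpha_i\rho_i$, which gives (14). ∎

**Proof of Theorem 1.** (a) For $k\ge0$ choose $V_k$ with $\dim V_k\le2^k$ and $r(C,V_k)\le(1+\eta)c_{2^k}(C)$. This is possible even if the width is zero, since $C$ then spans at most $2^k$ dimensions. List $2^k$ vectors spanning $V_k$, for $k=0,1,\dots$ in turn. Given $n$, take $k$ with $n\le2^k<2n$. The first $2^{k+1}-1<4n$ terms span a space containing $V_k$, which proves (3).

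(b) Let $\beta_1,\beta_2,\dots$ run through the numbers $4-1/s$, $s=1,2,\dots$, taking each infinitely often. Successively let $C_k\subset H_k$ be an isometric copy of the class of Lemma 3 for $\beta_k$. Take its parameter $m_k$ large enough for that lemma, with $m_k\ge k(1+p_k)$, where $p_k=\dim G_k$. Let $C$ be given by Lemma 4.

Fix a list and $\beta<4$. Choose $\beta'=4-1/s>\beta$, with constants $J,b,\kappa$ from Lemma 3. Consider large $k$ with $\beta_k=\beta'$, and put $n_j=p_k+jm_k$ for $1\le j\le J$. Then

$$\beta n_j\le\beta(1+1/k)\,jm_k\le\beta'jm_k .$$

So Lemma 3 applies to the nested subspaces $F_j=P_{H_k}\Phi_{\lfloor\beta n_j\rfloor}$. By (14), (9) and (13), some $j$ satisfies

$$r(C,\Phi_{\lfloor\beta n_j\rfloor})\ge\alpha_k\,r(C_k,F_j)\ge\frac\kappa2\,m_k^b\;r(C,G_k\oplus X_j).\tag{15}$$

The subspace $G_k\oplus X_j$ has dimension $n_j$, so the last radius is at least $c_{n_j}(C)$. Also $m_k\le n_j\le(J+1)m_k$. Hence $\frac\kappa2m_k^b\ge n_j^{b/2}$ for large $k$, and (4) holds with $a=b/2$. ∎

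## Appendix II – Proof of Theorem 2

The first two lemmas give the upper bound.

**Lemma 5.** *Every class has a list with $\delta(C,\Phi_n)\le2d_n(C)$ for all $n$.*

*Proof.* Scale $C$ into the unit ball. For $j\ge0$ let $n_j$ be the least $n\ge0$ with $d_n^2(C)\le2^{-j}$. It exists by compactness, and $n_0=0$.

Fix $T\ge1$. For $j\le T$ choose $V_j$ with $\dim V_j\le n_j$ and $\delta^2(C,V_j)\le(1+1/T)2^{-j}$. Define $W_T=V_T$ and, going downward, $W_j=P_{W_{j+1}}V_j$. These subspaces are nested, and $\dim W_j\le n_j$. For $v\in V_j$,

$$\|f-P_{W_{j+1}}v\|^2\le\|f-P_{W_{j+1}}f\|^2+\|f-v\|^2 .$$

Thus $\delta^2(C,W_j)\le\delta^2(C,W_{j+1})+\delta^2(C,V_j)$, and summation gives $\delta^2(C,W_j)\le(1+1/T)2^{1-j}$.

Choose an orthonormal sequence $\varphi_i^{(T)}$ whose first $n_j$ terms span a space containing $W_j$, for each $j\le T$. Given $n$, take the largest $j\le T$ with $n_j\le n$. Either $j=T$ or $d_n^2(C)>2^{-j-1}$. In both cases, for $f\in C$,

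$$\|f\|^2-\sum_{i\le n}(f,\varphi_i^{(T)})^2\le4(1+1/T)\,d_n^2(C)+2^{2-T}.\tag{16}$$

Along a diagonal subsequence $T\to\infty$, each $\varphi_i^{(T)}$ converges weakly to some $\varphi_i$. Bessel's inequality passes to the limit. Applied to $P_{\Phi_n}f$, it gives $\sum_{i\le n}(f,\varphi_i)^2\le\|P_{\Phi_n}f\|^2$. The limit of (16) therefore gives $\|f-P_{\Phi_n}f\|^2\le4d_n^2(C)$. ∎

**Lemma 6** (classical; see [9]). *Every class satisfies $d_n(C)\le(1+\sqrt n)\,c_n(C)$.*

*Proof.* Let $\dim\Phi\le n$, and apply John's theorem [14] to $P_\Phi C$ in its span. It gives an inner product $[\cdot,\cdot]$ with $[y,y]\le1$ on $P_\Phi C$. It also gives finitely many points $y_i=P_\Phi f_i$, with $f_i\in C$, and weights $\mu_i>0$ such that $\sum\mu_i\le n$ and $y=\sum\mu_i[y,y_i]y_i$ on the span.

For $f\in C$ put $\hat f=\sum\mu_i[P_\Phi f,y_i]f_i$. This is linear in $P_\Phi f$, so it lies in a fixed subspace of dimension at most $n$. By the Schwarz inequality, $\sum\mu_i|[P_\Phi f,y_i]|\le\sqrt n$. Hence $f-\hat f$ belongs to $(1+\sqrt n)C$. It is also orthogonal to $\Phi$, so $\|f-\hat f\|\le(1+\sqrt n)\,r(C,\Phi)$. ∎

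For the lower bound we use a class in which a sparse signal appears twice. One copy is strong but disturbed, and the other is faint but clean. A small number of measurements is best spent on the clean copy, while a large number must be spent on the strong one. The mechanism is related, by duality, to the dependence of Kolmogorov widths on the surrounding space [15].

Let $n\ge16$, $N=n^2$, $\tau=N^{-2}$ and $p\ge0$. Regard $\mathbb R^N$ as a subspace of $E=\mathbb R^p\oplus\mathbb R^N$, and define

$$D_p=\bigl\{(z+v,\ \tau z)\in E\oplus\mathbb R^N:\ z\in\mathbb R^N,\ \|z\|_1\le1,\ v\in E,\ \|v\|\le2/\sqrt n\bigr\}.$$

**Lemma 7.** *The class $D_p$ has nonempty interior. With an absolute constant $A$,*

$$c_N(D_0)\le N^{-2},\qquad c_n(D_0)\le A\sqrt{\frac{\log n}{n}}.\tag{17}$$

*If $F\subset F'$ are subspaces of $E\oplus\mathbb R^N$ with $\dim F\le2n$ and $\dim F'\le p+N$, then*

$$r(D_p,F')>1/N\qquad\text{or}\qquad r(D_p,F)\ge1/2.\tag{18}$$

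*Proof.* Measuring the whole first component gives the first bound in (17). For the second, the theorem of Kashin, Garnaev and Gluskin [3,4] provides $n$ linear functionals on $\mathbb R^N$ on whose common kernel

$$\|z\|\le A_0\sqrt{\frac{\log(eN/n)}n}\;\|z\|_1,$$

with $A_0$ absolute. Apply them to the second component, and use $\|(z+v,\tau z)\|\le2\|z\|+2/\sqrt n$.

If $y\in E$ and $z\in\mathbb R^N$ both have norm at most $1/n$, then $\|z\|_1\le1$ and $\|y-z\|\le2/\sqrt n$. Hence $(y,\tau z)\in D_p$. In particular $D_p$ has interior.

Now suppose $r(D_p,F')\le1/N$. The space $U=\{(y,z):(y,\tau z)\perp F'\}$ has dimension at least $N$. If a member of $U$ is scaled so that $\max(\|y\|,\|z\|)=1/n$, the preceding paragraph gives $\|y\|\le1/n^2$. Therefore

$$\|y\|\le\|z\|/n\qquad\text{on }U.$$

The map $(y,z)\mapsto z$ is thus injective on $U$, and so maps $U$ onto $\mathbb R^N$.

Let $R=P_EF$. Since $\dim R\le2n$, some coordinate vector $z$ of $\mathbb R^N\subset E$ has $\|P_Rz\|^2\le2n/N=2/n$. Choose $y$ with $(y,z)\in U$, and put $v=P_R(y-z)$. Then $\|v\|\le1/n+\sqrt{2/n}\le2/\sqrt n$, so $D_p$ contains

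$$f=(z+v,\tau z)=(y,\tau z)+\bigl((I-P_R)(z-y),\,0\bigr).$$

The first summand is orthogonal to $F'$, and hence to $F$. The second is orthogonal to $F$ by the definition of $R$. Finally $\|f\|\ge1-2/\sqrt n\ge1/2$. ∎

**Proof of Theorem 2.** (a) The inequality $r\le\delta$ follows from the definitions. The rest of (5) is Lemmas 5 and 6.

(b) Successively let $C_k\subset H_k$ be an isometric copy of $D_0$ with parameter $n_k\ge\max(16,\dim G_k)$. Let $C$ be given by Lemma 4.

Fix a list and an index $k$, and write $p=\dim G_k$, $n=n_k$, $N=n^2$. By (14), $C$ contains a copy of $\alpha_kD_p$ in $G_k\oplus H_k$. Apply (18) to the projections of $\Phi_{p+n}\subset\Phi_{p+N}$ into that space. With (13) and (17), we find that either

$$r(C,\Phi_{p+N})>\frac{\alpha_k}N\ge\frac N2\,c_{p+N}(C)$$

or

$$r(C,\Phi_{p+n})\ge\frac{\alpha_k}2\ge\frac1{4A}\sqrt{\frac n{\log n}}\;c_{p+n}(C).$$

Since $p\le n\le N$, inequality (6) holds with an absolute constant at one of the indices $p+n$ and $p+N$. These indices tend to infinity with $k$. ∎
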